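\documentclass[12pt,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}

\title{Trimming versus Balance in Supergeo Design:\\ The Pigeonhole Exponent Is NP-Hard to Beat}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Supergeo design \citep{supergeo} arranges experimental units into pairs of ``supergeos'' with nearly equal totals, as an alternative to trimming the units that are hard to match. We ask how much balance it can guarantee in the worst case. Suppose that $N$ units have covariates in $[0,1]^d$, each supergeo pair contains between $2$ and $u$ units, and at most $t$ units are trimmed. Fix $u$ and $d$, put $h=\lfloor u/2\rfloor$, and let $2h\le t\le N/2$. A greedy pigeonhole algorithm has loss $O(t^{1-2h/d})$ if $d<2h$ and $O(N^{1-2h/d})$ if $d>2h$, and both orders are optimal. Our main result is that for every $u\ge3$, every $d$, and $t=\lfloor N^\alpha\rfloor$ with a fixed rational $\alpha\in(0,1)$, improving on the greedy guarantee by a factor $N^\varepsilon$ is NP-hard, \emph{even on instances that admit zero loss with no trimming}. For one covariate and $u=4$, the optimal guarantee $O(t^{-3})$ is obtained by sorting twice. The proof plants an exact cover problem in a set that is almost as dense as an extremal Sidon set of order $h$.
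\end{abstract}

\section{Introduction}\label{sec:intro}

An advertiser who runs a geographic experiment has to work with regions, or \emph{geos}, of very different sizes. If the geos are matched in pairs, a few bad pairs can account for most of the variance of the estimated return on advertising. One remedy is to trim these pairs \citep{trimdesign,robust}, but this changes the population under study. \citet{supergeo} proposed another: merge geos into \emph{supergeos} and match the supergeos. They formulated the search for the best design as a mixed-integer program and reported large gains from supergeo pairs of at most four geos.

Two questions remain. First, supergeos cannot always replace trimming, since one geo may outweigh all the others together. If $t$ geos may be trimmed, what loss can be guaranteed? Second, the reason to solve an integer program is that the instance at hand may be far better than the worst case. Can an efficient algorithm reliably take advantage of this?

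Earlier work gives partial answers. For ordinary pairs and random covariates in dimension $d$, \citet{cytrynbaum} proves that the imbalance per unit is at least of order $N^{-2/d}$, and that this order is attained for $d\ge3$. For supergeos, \citet{supergeo} prove that deciding whether the loss can be zero is strongly NP-hard when every pair contains exactly three geos. For that variant, their theorem excludes multiplicative approximation and some inverse-polynomial additive error. It does not say which additive errors are achievable, and it does not allow trimming. \citet{shaw} gives a scalable heuristic and argues that it is near-optimal under a community-structure assumption.

\paragraph{The pigeonhole barrier.}
Among the $h$-element subsets of $n$ geos, two have totals within $O(n^{-h/d})$ of each other. Repeatedly removing such subsets produces a design. We show that the exponent in the resulting guarantee is the best possible for all designs in the worst case. Unless $\mathrm{P}=\mathrm{NP}$, it is also the best possible for polynomial-time algorithms on instances that have a perfect design. This is an analogue of approximation resistance on satisfiable instances \citep{hastad}, with the pigeonhole principle in the role of the random assignment.

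The difficulty is the lack of room. For $d=1$, the reduction must use $n$ integers of size $n^{h+\varepsilon}$. Random integers of this size have about $n^{h-\varepsilon}$ accidental equalities between sums of $h$ terms, which would destroy the encoded problem. Sidon sets of order $h$ have no such equalities \citep{bose}, so they encode nothing. We need an almost equally dense set in which certain elements satisfy prescribed equalities and no others.

We start from a discrete-logarithm Sidon set in the style of \citet{bose} and \citet{derksen}. We create equalities using the factorizations of $c^q-x^q$ and $c^{h^2}-x^{h^2}$, where $q=2h-1$. The two corresponding power maps commute, so the equalities form a grid on which a planar exact cover problem can be drawn. Sets of \citet{behrend} then keep many copies of the drawing apart, as in \citet{ruzsa}. Behrend sets are an established tool in reductions to numerical problems \citep[see, for example,][]{bringmann}, and \citet{yekhanin} recently combined them with checksums lifted to the integers to construct codes of fixed distance.

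\paragraph{Contributions.} Throughout, pairs contain between $2$ and $u$ geos, $u$ and $d$ are fixed, and $h=\lfloor u/2\rfloor$.
\begin{itemize}
\item We find the worst-case loss with $2h\le t\le N/2$ trimmed geos, up to a constant factor if $d\ne2h$ and a logarithmic factor if $d=2h$ (Theorem~\ref{thm:worst}). This part is a short application of classical tools.
\item For every $u\ge3$ and $t=\lfloor N^\alpha\rfloor$, we prove that beating this loss by a factor $N^\varepsilon$ is NP-hard even when a perfect design exists (Theorem~\ref{thm:hard}).
\item For integer covariates bounded by $M$, exact balance can be reached in polynomial time by trimming $O(M^{d/h})$ geos. For $u\ge3$, reaching it by trimming $M^{d/h-\varepsilon}$ geos is NP-hard even when no trimming is needed (Theorem~\ref{thm:gap}).
\end{itemize}

\paragraph{Structure of the paper.}
Section~\ref{sec:model} defines the problem. Section~\ref{sec:algo} presents the algorithms and states the lower bounds. The lower bounds are proved in Appendices~\ref{sec:integer} and~\ref{sec:np}.

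\section{Model}\label{sec:model}

There are $N$ geos, and geo $g$ has a vector of matching variables $Z_g\in[0,1]^d$. For a set $G$ of geos, write $Z_G:=\sum_{g\in G}Z_g$. A \emph{design} is a collection $\{(G_{k,+},G_{k,-})\}_{k=1}^K$ of pairs of nonempty sets, all disjoint, with $|G_{k,+}|+|G_{k,-}|\le u$. Geos that belong to none of the sets are \emph{trimmed}. The loss of the design is
\[
\mathrm{loss}:=\sum_{k=1}^K\big\|Z_{G_{k,+}}-Z_{G_{k,-}}\big\|_2^2 ,
\]
and we call each summand the \emph{score} of its pair. Let $\OPT_t$ be the least loss of a design that trims at most $t$ geos. A design with zero loss and no trimming is \emph{perfect}.

The problem of \citet{supergeo}, with their usual minimum pair size of two, is to find $\OPT_0$ for $d=1$. Their main experiments use $u=4$, and they suggest additional matching variables as an extension.

\paragraph{Statistical meaning.}
In their model, $Z_g$ is the response of geo $g$ without advertising, and a fair coin selects the treated side of each pair. If responses are linear in spend, the returns $\theta_g$ are equal, and the experimental budget $B$ is fixed, the empirical estimator has variance $\mathrm{loss}/B^2$. If the returns differ, the target is their spend-weighted mean. With equal initial spends, trimming $t$ geos can move this mean by as much as $(t/N)(\max_g\theta_g-\min_g\theta_g)$. Thus the loss measures variance and $t$ measures exposure to bias.

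\paragraph{Exact balance.}
Call a nonempty set of at most $u$ geos \emph{balanced} if their vectors, taken with suitable signs $\pm1$, sum to zero. The \emph{deficiency} of an instance is the least number of geos left uncovered by a family of disjoint balanced sets. We use these terms for arbitrary real vectors. When all entries are positive, both signs must occur in a balanced set. The deficiency is then the least number of geos that must be trimmed to reach zero loss.

\paragraph{Notation.}
We put $h:=\lfloor u/2\rfloor$ and
\[
\Phi(N,t):=\begin{cases}t^{1-2h/d}&\text{if }d<2h,\\ N^{1-2h/d}&\text{if }d\ge2h.\end{cases}
\]
Implied constants and degrees of polynomials may depend on the fixed parameters. Inputs to algorithms are rational.

\section{Algorithm}\label{sec:algo}

The \emph{greedy algorithm} repeats the following step while more than $t$ geos remain. Among the remaining geos, find distinct $h$-element sets $G,G'$ that minimize $\|Z_G-Z_{G'}\|_2$. Add the pair $(G\setminus G',\,G'\setminus G)$ to the design and remove its geos. This takes polynomial time.

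\begin{theorem}[Worst-case loss]\label{thm:worst}
Fix $u\ge2$ and $d\ge1$, and let $2h\le t\le N/2$. The greedy algorithm has loss $O(\Phi(N,t))$ if $d\ne2h$, and $O(\log(N/t))$ if $d=2h$. For all such $N$ and $t$ there is an instance with $\OPT_t=\Omega(\Phi(N,t))$.
\end{theorem}

\begin{proof}[Proof of the upper bound]
Suppose that $n>t$ geos remain. Let $m\ge1$ be the largest integer with $m^d<\binom nh$, so that $m=\Omega(n^{h/d})$. Divide $[0,h]^d$ into $m^d$ equal cubes. Two $h$-element sets have totals in the same cube, so the next pair has score $O(n^{-2h/d})$. Each value of $n$ occurs at most once, and the loss is $O(\sum_{n=t+1}^Nn^{-2h/d})$.
\end{proof}

\noindent The lower bound is proved in Appendix~\ref{sec:integer}. For one covariate, the worst-case loss has order $t^{-1}$ for $u\in\{2,3\}$, order $t^{-3}$ for $u\in\{4,5\}$, and so on. For $u=4$, two rounds of the differencing idea of \citet{kk} attain the optimal order.

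\begin{proposition}[Sorting twice]\label{prop:sort}
Let $d=1$, $u=4$, and let $s\ge1$ be an integer. A design with loss at most $s^{-3}$ that trims at most $4s-1$ geos can be found with $O(N\log N)$ comparisons and arithmetic operations.
\end{proposition}

\begin{proof}
Sort the geos and form couples of neighbors, trimming the last geo if $N$ is odd. The gaps within couples sum to at most $1$. Trim the couples whose gap exceeds $1/s$; there are at most $s-1$ of them. Sort the other couples by gap. The successive differences of these gaps sum to at most $1/s$, so cutting the list at every difference above $1/s^2$ leaves at most $s$ runs. Trim the last couple of every run of odd length. In total, at most $1+2(s-1)+2s$ geos are trimmed.

Within each run, take the couples two at a time. Couples with values $a\le a'$ and $b\le b'$ give a supergeo pair with totals $a'+b$ and $a+b'$, whose imbalance is the difference of the two gaps. These imbalances are at most $1/s^2$ each and sum to at most $1/s$.
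\end{proof}

\subsection{NP-hardness}

The lower bound in Theorem~\ref{thm:worst} uses instances that have no good design. Our main theorem says that the same exponent limits efficient algorithms on instances that have a perfect one.

\begin{theorem}[Approximation resistance]\label{thm:hard}
Fix $u\ge3$, $d\ge1$, a rational $\alpha\in(0,1)$, and $\varepsilon>0$. Given $N$ geos, put $t=\lfloor N^\alpha\rfloor$. It is NP-hard to distinguish between
\[
\OPT_0=0\qquad\text{and}\qquad \OPT_t\ge N^{-\varepsilon}\,\Phi(N,t).
\]
\end{theorem}

\noindent The loss of a proposed design is easy to compute, so the theorem has the following consequences unless $\mathrm{P}=\mathrm{NP}$.
\begin{itemize}
\item {\bf One covariate and $u=4$.} For $t=\lfloor N^\alpha\rfloor$, no polynomial-time algorithm guarantees loss $O(t^{-3-\varepsilon})$ with $t$ trimmed geos, even if it is promised that a perfect design exists. The exponent in Proposition~\ref{prop:sort} is therefore optimal under this promise too.
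\item {\bf No trimming, $u\ge3$ and $d>2h$.} Run the greedy algorithm with $t=2h$. Then regroup the leftover geos, together with those of the last pair, into sets of size two or three. This trims nothing and adds $O(1)$ to the loss. So $\OPT_0$ can be approximated in polynomial time with additive error $O(N^{1-2h/d})$. Since $\OPT_0\ge\OPT_t$, additive error $O(N^{1-2h/d-\varepsilon})$ is impossible.
\end{itemize}

\noindent We derive Theorem~\ref{thm:hard} from a statement about exact balance.

\begin{theorem}[Exact balance]\label{thm:gap}
Fix $u\ge3$, $d\ge1$ and $\delta>0$. Given $n$ geos with vectors in $\{1,\dots,M\}^d$, where $M\le n^{h/d+\delta}$, it is NP-hard to distinguish deficiency $0$ from deficiency at least $n^{1-\delta}$.
\end{theorem}

\noindent On integer instances, the greedy algorithm finds a pair of score zero whenever the number $n'$ of remaining geos satisfies $\binom{n'}h>(hM)^d$. Hence exact balance can always be reached by trimming $O(M^{d/h})$ geos. Theorem~\ref{thm:gap}, with $\delta$ small, shows that the exponent $d/h$ is NP-hard to improve even when the deficiency is zero. Its proof is in Appendix~\ref{sec:np}.

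\section{Future work}

Several questions remain open.
\begin{itemize}
\item The bounds in Theorem~\ref{thm:worst} differ by a logarithm when $d=2h$.
\item Theorem~\ref{thm:hard} loses a factor $N^\varepsilon$ and does not cover trimming a constant fraction of the geos. For $u\ge4$, our reduction also matches identical geos with each other, so it relies on pairs of size two being allowed.
\item Our lower bounds are asymptotic and concern specially constructed instances. They are compatible with the good performance of integer programming on the $210$ US market areas. It would be useful to identify properties of real data that permit a better guarantee.
\end{itemize}

\begin{thebibliography}{99}
\bibitem[Behrend(1946)]{behrend} F.~A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA}, 32, 1946.
\bibitem[Bose and Chowla(1962)]{bose} R.~C. Bose and S.~Chowla. Theorems in the additive theory of numbers. \emph{Comment. Math. Helv.}, 37, 1962.
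\bibitem[Bringmann et~al.(2026)]{bringmann} K.~Bringmann, A.~D\"urr, and K.~W\k{e}grzycki. Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999, 2026.
\bibitem[Chen and Au(2022)]{robust} A.~Chen and T.~C. Au. Robust causal inference for incremental return on ad spend with randomized paired geo experiments. \emph{Ann. Appl. Stat.}, 16, 2022.
\bibitem[Chen et~al.(2021)]{trimdesign} A.~Chen, M.~Longfils, and N.~Remy. Trimmed match design for randomized paired geo experiments. arXiv:2105.07060, 2021.
\bibitem[Chen et~al.(2023)]{supergeo} A.~Chen, N.~Doudchenko, S.~Jiang, C.~Stein, and B.~Ying. Supergeo design: Generalized matching for geographic experiments. arXiv:2301.12044, 2023.
\bibitem[Cytrynbaum(2026)]{cytrynbaum} M.~Cytrynbaum. The limits of experimental design: Covariate balance beyond low dimension. arXiv:2608.18057, 2026.
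\bibitem[Derksen(2004)]{derksen} H.~Derksen. Error-correcting codes and $B_h$-sequences. \emph{IEEE Trans. Inform. Theory}, 50, 2004.
\bibitem[Dyer and Frieze(1986)]{dyer} M.~E. Dyer and A.~M. Frieze. Planar 3DM is NP-complete. \emph{J. Algorithms}, 7, 1986.
\bibitem[Fulton(1998)]{fulton} W.~Fulton. \emph{Intersection Theory}. Springer, second edition, 1998.
\bibitem[H{\aa}stad(2001)]{hastad} J.~H{\aa}stad. Some optimal inapproximability results. \emph{J. ACM}, 48, 2001.
\bibitem[Hulett et~al.(2008)]{hulett} H.~Hulett, T.~G. Will, and G.~J. Woeginger. Multigraph realizations of degree sequences: Maximization is easy, minimization is hard. \emph{Oper. Res. Lett.}, 36, 2008.
\bibitem[Karmarkar and Karp(1982)]{kk} N.~Karmarkar and R.~M. Karp. The differencing method of set partitioning. Technical report, University of California, Berkeley, 1982.
\bibitem[Linnik(1944)]{linnik} Yu.~V. Linnik. On the least prime in an arithmetic progression. I, II. \emph{Mat. Sbornik}, 15, 1944.
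\bibitem[Ruzsa and Szemer\'edi(1978)]{ruzsa} I.~Z. Ruzsa and E.~Szemer\'edi. Triple systems with no six points carrying three triangles. \emph{Colloq. Math. Soc. J\'anos Bolyai}, 18, 1978.
\bibitem[Shaw(2025)]{shaw} C.~Shaw. Optimized supergeo design: A scalable framework for geographic marketing experiments. arXiv:2506.20499, 2025.
\bibitem[Tamassia and Tollis(1989)]{tamassia} R.~Tamassia and I.~G. Tollis. Planar grid embedding in linear time. \emph{IEEE Trans. Circuits Syst.}, 36, 1989.
\bibitem[Yekhanin(2026)]{yekhanin} S.~Yekhanin. Nonlinear fixed-distance codes via real lifts of moment configurations. arXiv:2610.19960, 2026.
\end{thebibliography}

\appendix

\section{Integer instances}\label{sec:integer}

We build all our instances from vectors $v=(v_0,v_1,\dots,v_h)$, where $v_0$ is a nonzero integer, called the \emph{tag}, and $v_1,\dots,v_h\in\Z^d$. The first two lemmas turn such vectors into geos in $[0,1]^d$. We write $\mathbf1$ for the all-one vector in $\Z^d$.

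\begin{lemma}[Flattening]\label{lem:flat}
Suppose that every vector of an instance satisfies $1\le|v_0|\le A$ and $\|v_i\|_\infty\le b$ for $i\ge1$, where $A,b$ are positive integers. In polynomial time we can replace the vectors by vectors in $\{1,\dots,M\}^d$, with $M=(A+1)(ub+1)^h$, without changing which sets are balanced.
\end{lemma}

\begin{proof}
Put $Q=ub+1$ and $\bar v=Q^hv_0\mathbf1+\sum_{i=1}^hQ^{i-1}v_i$. The map $v\mapsto\bar v$ is linear. If $v$ is a signed sum of at most $u$ of the given vectors, then the entries of $v_1,\dots,v_h$ are smaller than $Q$ in absolute value. Successive reductions modulo $Q$ show that $\bar v=0$ only if $v=0$. For a single given vector, every entry of $\bar v$ has the sign of $v_0$ and absolute value at most $M$. Replace $v$ by $\mathrm{sign}(v_0)\,\bar v$; negating a vector does not affect which sets are balanced.
\end{proof}

\begin{lemma}[Padding]\label{lem:pad}
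Take $n$ geos in $\{1,\dots,M\}^d$ with deficiency $\Delta$. Add $N-n$ geos equal to $uM\mathbf1$, and divide all vectors by $uM$. The resulting instance has $\OPT_t\ge(\Delta-t)/(u^3M^2)$. If $\Delta=0$ and $N-n$ is even, it has $\OPT_0=0$.
\end{lemma}

\begin{proof}
A balanced set containing an added geo contains at most $u-1$ original geos, which cannot offset a nonzero multiple of $uM\mathbf1$. So the original geos in any balanced set, if there are any, form a balanced set. It follows that in any design at least $\Delta-t$ original geos lie in pairs of nonzero score. There are at least $(\Delta-t)/u$ such pairs, each with score at least $(uM)^{-2}$. For the last claim, match the added geos with each other.
\end{proof}

\paragraph{The logarithm map.}
Let $p$ be a prime, $\xi$ a generator of $\F_p^*$, and $C\subset\F_p$ a set of $h$ elements. For $x\in\F_p\setminus C$ define
\[
\gamma(x):=(c-x)_{c\in C}\in(\F_p^*)^h .
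\]

\begin{lemma}[Sidon property]\label{lem:sidon}
If $j\le h$ and $\gamma(x_1)\cdots\gamma(x_j)=\gamma(x_1')\cdots\gamma(x_j')$, then the multisets $\{x_i\}$ and $\{x_i'\}$ are equal.
\end{lemma}

\begin{proof}
The polynomial $\prod_i(Y-x_i)-\prod_i(Y-x_i')$ has degree less than $h$ and vanishes on $C$, so it is zero.
\end{proof}

\noindent Put $b:=\lceil p^{1/d}\rceil$. Define a group homomorphism $\varphi\colon(\Z^d)^h\to(\F_p^*)^h$, with the $h$ blocks indexed by $C$, by
\[
\varphi(w)_c:=\xi^{\,w_{c,1}+w_{c,2}b+\dots+w_{c,d}b^{d-1}} .
\]
Let $w(x)\in(\Z^d)^h$ consist of the base-$b$ digits of the discrete logarithms of the numbers $c-x$. Its entries lie in $[0,b)$, and $\varphi(w(x))=\gamma(x)$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:worst}]
Let $n=2t$ if $d<2h$, and $n=N$ otherwise. Choose a prime $p\in[n+h,2(n+h)]$ and any $C$. Take the vectors $(1,w(x))$ for $n$ distinct points $x\notin C$. Because of the tags, a balanced set would have the same number $j\le h$ of plus and minus signs. Applying $\varphi$ would then contradict Lemma~\ref{lem:sidon}. So the deficiency is $n$. Lemma~\ref{lem:flat} gives $M=O(n^{h/d})$, and Lemma~\ref{lem:pad} gives $\OPT_t=\Omega(n^{1-2h/d})$.
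\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard} from Theorem~\ref{thm:gap}]
Choose a rational $\delta>0$ with $2\delta<1-\alpha$ and $(4h+3)\delta<\varepsilon$. Take an instance from Theorem~\ref{thm:gap}; we may assume that $n$ is large. If $d\ge2h$, let $N=n$. Otherwise choose $N=\Theta(n^{(1-2\delta)/\alpha})$ with $N-n$ even. In both cases $N\ge n$, $t=O(n^{1-2\delta})$, and $\Phi(N,t)=O(n^{1-2h/d+4h\delta})$.

Apply Lemma~\ref{lem:pad}. Deficiency zero gives $\OPT_0=0$. Deficiency at least $n^{1-\delta}$ gives $\OPT_t=\Omega(n^{1-2h/d-3\delta})$, which exceeds $N^{-\varepsilon}\Phi(N,t)$ for large $n$.
\end{proof}

\section{Proof of NP-hardness}\label{sec:np}

In this section we prove Theorem~\ref{thm:gap}. We reduce from the following two problems.

\begin{theorem}[\citealp{hulett}]\label{thm:hww}
The following problem is strongly NP-complete. Given three lists of equal length whose entries are all distinct positive integers, decide whether the entries can be partitioned into triples $(a,a',a'')$, taken from the first, second and third list respectively, with $a+a'=a''$.
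\end{theorem}

\begin{theorem}[\citealp{dyer}]\label{thm:df}
The following problem is NP-complete. Given a family of three-element sets in which every element lies in two or three sets and whose element--set incidence graph is planar, decide whether some subfamily covers every element exactly once.
\end{theorem}

\noindent We also use the construction of \citet{behrend} in the following form.

\begin{lemma}\label{lem:behrend}
For integers $A,L,r\ge2$, one can find, in time polynomial in $(AL)^r$, a set $E$ of at least $L^{r-2}/r$ integers in $[0,(AL)^r)$ with the following property. If $\lambda_1,\dots,\lambda_j$ are positive integers with sum at most $A$, and $\beta_0,\dots,\beta_j\in E$ satisfy $\sum_i\lambda_i(\beta_i-\beta_0)=0$, then all the $\beta_i$ are equal.
\end{lemma}

\begin{proof}
Some sphere centered at the origin contains at least $L^r/(rL^2)$ points of $\{0,\dots,L-1\}^r$. Read these points as integers in base $AL$. There are no carries in $\sum_i\lambda_i\beta_i=(\sum_i\lambda_i)\beta_0$, so the same equation holds for the points. Strict convexity of the ball forces them to coincide.
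\end{proof}

\noindent From now on $r\ge6$ is a constant, chosen large in terms of $u$, $d$ and $\delta$. In exponents, the constant implied by $O(1/r)$ depends only on $u$ and $d$.

\subsection{The case $u=3$}

Here $h=1$. Take an instance of Theorem~\ref{thm:hww} with polynomially bounded entries, and let $Q$ be one more than three times its largest entry. As in \citet{supergeo}, add $Q$, $3Q$ and $4Q$ to the entries of the three lists. This gives distinct integers $a_1,\dots,a_m\le A$, where $A$ is polynomially bounded and may be assumed large. Now $a_i+a_j=a_l$ can hold only for a valid triple of the original instance.

Take $E$ from Lemma~\ref{lem:behrend} with $L=A^r$. For each $i$ and each $\beta\in E^d$, create a geo with vector $(a_i,a_i\beta)$. These vectors are distinct and have positive tags, so no set of one or two geos is balanced. A balanced triple satisfies $a_i+a_j=a_l$ and $a_i\beta+a_j\beta'=a_l\beta''$. Lemma~\ref{lem:behrend}, applied to each coordinate, gives $\beta=\beta'=\beta''$.

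Thus the instance consists of $|E|^d$ separate copies of the original problem. Its deficiency is zero if the answer is yes, and at least $|E|^d=n/m$ otherwise. We have $n\ge(L^{r-2}/r)^d$ and $m\le L$, and Lemma~\ref{lem:flat} gives $M=O(L^{r+3})$. For large $r$, this proves Theorem~\ref{thm:gap} for $u=3$.

\subsection{Stars}

For the rest of the proof, $h\ge2$. Put
\[
q:=2h-1,\qquad D:=h(h-1)q,\qquad \Lambda:=6h+4 .
\]
Let $\mu$ be a cyclic group of order $D$, which we will later identify with a subgroup of $\F_p^*$. Fix $\zeta,\omega\in\mu$ of orders $q$ and $h$ respectively. Note that $h$ and $q$ are coprime.

A \emph{monomial} is an expression $\eta X^e$ with $\eta\in\mu$ and $e=h^iq^j$ for integers $i,j\ge0$. Each monomial $m$ defines two \emph{stars}. A star is a set of $2h$ monomials, of which $q$ are \emph{tails} and one is the \emph{head}:
\begin{align*}
V(m)&:\quad\text{tails }\zeta^sm\ \ (0\le s<q),&&\text{head }m^q;\\
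H(m)&:\quad\text{tails }\omega^sm\ \ (0\le s<h)\text{ and }\omega^sm^h\ \ (1\le s<h),&&\text{head }m^{h^2}.
\end{align*}
A \emph{star system} is a finite family of stars, with each of their monomials declared \emph{required} or \emph{free}, such that:
\begin{itemize}
\item every star contains a free monomial, and every free monomial lies in only one star;
\item every cycle of the monomial--star incidence graph passes through at least $\Lambda$ stars.
\end{itemize}
A \emph{solution} is a subfamily that covers every required monomial exactly once. The stars of a solution are necessarily disjoint.

\begin{lemma}\label{lem:stars}
It is NP-hard to decide whether a star system, with exponents written in binary, has a solution.
\end{lemma}

\begin{proof}
\emph{Tiles.} Identify the grid point $(i,j)$, for $i,j\ge0$, with the monomial $m_{ij}=X^{h^{2i}q^j}$. The star $H(m_{ij})$ contains exactly two grid points, $(i,j)$ and $(i+1,j)$. The star $V(m_{ij})$ contains exactly the grid points $(i,j)$ and $(i,j+1)$. We call these stars \emph{dominoes}.

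The \emph{square} with lower left corner $(i,j)$ consists of the three stars $V(m_{ij})$, $H(\zeta m_{ij})$ and $V(m_{i+1,j})$. The middle star shares $\zeta m_{ij}$ with the first, and shares its head $\zeta^{h^2}m_{i+1,j}$ with the third. Neither of these two \emph{connectors} is a grid point, and we declare both required. A solution must therefore use either the middle star alone or both $V$-stars. So the square acts as a tile that covers all four of its corners or none.

\emph{Layout.} Take an instance of Theorem~\ref{thm:df}. Its incidence graph is planar with maximum degree three. In polynomial time it can be drawn in a grid of polynomial size, with edges represented by internally disjoint grid paths \citep{tamassia}. Refine the grid by a constant factor, give each path a small rectangular detour, and refine again. We may then assume that every path has a bend and has length at least $2\Lambda$, and that all vertices and bends have coordinates that are positive multiples of $10$. Put a domino on each unit edge of the drawing, and make two modifications.
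\begin{itemize}
\item At the vertex representing a set, two of the three unit edges are perpendicular. Replace their dominoes by the square they span. The three paths of the set now start at three different corners of this square. Declare the fourth corner free.
\item If a path now has an odd number of dominoes, replace the two dominoes at one of its bends by the square they span. Declare the bend point and the opposite corner free. This square acts as a single tile joining its other two corners.
\end{itemize}
All other grid points of the drawing are required. All monomials other than grid points and connectors are free.

\emph{Correctness.} Each path now consists of an even number of tiles, and a solution must use alternate tiles along it. Its first tile is unused exactly when the square of its set is used. Hence its last tile covers the element at its end exactly when that square is used. Solutions therefore correspond to exact covers.

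\emph{This is a star system.} The squares are disjoint, and no remaining domino lies on a side of a square. Each free corner lies in one star. Consider a monomial of the construction that is neither a grid point nor a connector. Its exponent is $h^{2i}q^j$ or $h^{2i+1}q^j$, which determines $(i,j)$. It can lie only in $V(m_{ij})$ if its coefficient is in $\langle\zeta\rangle$, only in $H(m_{ij})$ if its coefficient is in $\langle\omega\rangle$, and only in $H(\zeta m_{ij})$ otherwise.

Each star $H(m)$ that we use contains the free monomial $\omega m$. Each $V$-star has $q-1\ge2$ tails that are not grid points, and at most one of them is a connector. Finally, the three stars of a square form a path in the incidence graph. So every cycle traverses a whole path of the drawing and meets at least $\Lambda$ stars.
\end{proof}

\subsection{Many copies in a finite field}

Fix a nonempty star system. Let $\nu$ be an upper bound on both the number of its monomials and the bit length of their exponents. We take $\nu$ polynomial in the input size and larger than a suitable constant.

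The nonzero differences of exponents have at most $\nu^3$ prime factors in total. So there is a prime $p_0\in[\nu^r,2\nu^r]$ that divides none of them. Let $p$ be the least prime with
\[
p\equiv1\pmod{p_0},\qquad p\equiv1+D\pmod{D^2}.
\]
By the theorem of \citet{linnik}, the least prime in a reduced residue class is bounded by a fixed power of the modulus. Hence $p$ is polynomial in $\nu$, and we can afford exhaustive computations in $\F_p$. Also $\nu\le p^{1/r}$.

The number $\rho:=(p-1)/D$ is divisible by $p_0$ and coprime to $D$. Thus $\F_p^*=\mu\times\Gamma$, where $\Gamma$ is generated by $\xi^D$ and has order $\rho$. Every exponent $h^iq^j$ is coprime to $\rho$. For a monomial $m=\eta X^e$, write $m(\tau):=\eta\tau^e$.

We use the logarithm map with
\[
C:=\{c\in\F_p:c^h=c\}.
\]
This set has $h$ elements because $h-1$ divides $p-1$. Every $c\in C$ also satisfies $c^q=c$, so for all $x\in\F_p$,
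\[
\prod_{s=0}^{q-1}(c-\zeta^sx)=c-x^q,\qquad\prod_{s=0}^{h-1}(c-\omega^sx)=c-x^h .
\]
Apply the first identity to a $V$-star, and the second identity twice to an $H$-star. For any star with tails $m_1,\dots,m_q$ and head $m_0$, we obtain
\begin{equation}\label{eq:star}
\prod_{i=1}^q\big(c-m_i(\tau)\big)=c-m_0(\tau)\qquad\text{for all }c\in C,\ \tau\in\F_p .
\end{equation}
This is the source of the balanced sets. It is compatible with Lemma~\ref{lem:sidon} because its two sides have different numbers of factors.

\begin{lemma}\label{lem:T}
In polynomial time we can find a set $T\subset\Gamma$ of even size $|T|\ge p^{1-5/r}$ such that:
\begin{enumerate}
\item[(a)] the values $m(\tau)$, over all monomials $m$ of the system and all $\tau\in T$, are distinct and lie outside $C$;
\item[(b)] if a star has tails $m_1,\dots,m_q$ and head $m_0$, and $\tau_0,\dots,\tau_q\in T$ satisfy $\prod_{i=1}^qm_i(\tau_i)=m_0(\tau_0)$, then all the $\tau_i$ are equal.
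\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:behrend} with $A=h^2$ gives a set $E\subset[0,\rho/h^2)$ of size $\Omega(p^{1-2/r})$. For $0\le j<\rho$, let $T_j=\{\xi^{D(j+\beta)}:\beta\in E\}$.

We claim that each $T_j$ satisfies (b). Consider $V(m)$ or $H(m)$, where $m$ has exponent $e$. Its tails have exponents $\lambda_ie$ with $\lambda_i\in\{1,h\}$. Its head has exponent $(\sum_i\lambda_i)e$, and $\sum_i\lambda_i\le h^2$. Since $q$ is odd, \eqref{eq:star} with $c=0$ and $\tau=1$ shows that the coefficients of the tails multiply to that of the head. For $\tau_i=\xi^{D(j+\beta_i)}$, the equation in (b) therefore reads
\[
e\sum_{i=1}^q\lambda_i(\beta_i-\beta_0)\equiv0\pmod\rho .
\]
We may cancel $e$. The remaining sum has absolute value less than $\rho$, so it is zero, and all the $\beta_i$ are equal.

For (a), call $\tau\in\Gamma$ \emph{bad} if $\tau=1$, or if $\tau^{e-e'}=1$ for two different exponents $e,e'$ of the system. The last equation has $\gcd(e-e',\rho)\le\rho/p_0$ solutions. So at most $1+\nu^2\rho/p_0\le\rho/2$ elements are bad. By averaging, in some $T_j$ at least half of the elements are not bad, and we keep only those.

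Since $\F_p^*=\mu\times\Gamma$ and $C\subset\mu\cup\{0\}$, for each remaining $\tau$ the values $m(\tau)$ are distinct and lie outside $C$. Moreover, every monomial is injective on $\Gamma$. So each $\tau$ shares a value with at most $\nu^2$ other elements $\tau'$. A greedy selection gives a set of size $\Omega(|E|/\nu^2)=\Omega(p^{1-4/r})$ satisfying (a). Drop one element if its size is odd.
\end{proof}

\subsection{The geos}

Each geo $g$ will have a \emph{type} $\sigma(g)$, a \emph{point} $x_g\in\F_p\setminus C$, and a \emph{body} $w_g\in(\frac12\Z^d)^h$ with entries $O(b)$. Each type $\sigma$ will have an \emph{offset} $o_\sigma$, and we maintain the invariant
\begin{equation}\label{eq:inv}
w_g-o_{\sigma(g)}\in(\Z^d)^h,\qquad\varphi\big(w_g-o_{\sigma(g)}\big)=\gamma(x_g).
\end{equation}
Tags will depend only on types and are chosen in Section~\ref{sec:tags}.

\paragraph{Main geos.}
For each monomial $m$ of the system and each $\tau\in T$, create a geo $(m,\tau)$ of type $m$ with point $m(\tau)$. Set $o_m=0$. The geo is called required or free according to $m$.

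In each star, choose one free monomial as its \emph{pivot}. If $m$ is not a pivot, the body of $(m,\tau)$ is $w(m(\tau))$. The body of a pivot geo is defined by the condition
\begin{equation}\label{eq:body}
\sum_{i=1}^qw_{(m_i,\tau)}=w_{(m_0,\tau)}
\end{equation}
for its star. This is well defined because a pivot lies in no other star. By \eqref{eq:star}, the invariant holds for pivot geos too.

\paragraph{A spanning tree with few labels.}
A solution of the star system will leave some free geos uncovered, and we do not know which. We add geos that can absorb any even number of them. To keep the tags small, we must do so with few new types.

Let $F$ be the set of free main geos, and call their points \emph{free points}. By Lemma~\ref{lem:T}, we have $p^{1-5/r}\le|F|\le p$.

\begin{lemma}\label{lem:tree}
In polynomial time we can find a spanning tree on $F$, with oriented edges, and free points $y_1,\dots,y_{h-1}$ for each edge $(f,f')$, such that the \emph{labels}
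\[
z=w_f-w_{f'}+2\sum_{j=1}^{h-1}w(y_j)
\]
of the edges take only $p^{O(1/r)}$ different values.
\end{lemma}

\begin{proof}
We grow the tree from one vertex. Let $U$ be its current vertex set, and fix $f\in F\setminus U$. There are $\Omega(|U||F|^{h-1})$ choices of $f'\in U$ and free points $y_1,\dots,y_{h-1}$ such that $x=x_{f'}$ and the $y_j$ are all distinct.

We claim that only $O(1)$ choices give any one label $z$. Put $(\lambda_c)_{c\in C}=\varphi(z-w_f)$. By \eqref{eq:inv}, such a choice satisfies
\[
\prod_{j=1}^{h-1}(c-y_j)^2-\lambda_c(c-x)=0\qquad\text{for all }c\in C .
\]
These are $h$ equations of degree $2h-2$ in the $h$ unknowns $x,y_1,\dots,y_{h-1}$. At our solution, row $c$ of the Jacobian matrix is
\[
\prod_{j=1}^{h-1}(c-y_j)^2\cdot\Big(\frac1{c-x},\ \frac{-2}{c-y_1},\ \dots,\ \frac{-2}{c-y_{h-1}}\Big).
\]
Up to nonzero row and column factors, this is a Cauchy matrix with distinct parameters, so it is nonsingular. The solution is therefore isolated over the algebraic closure of $\F_p$. By B\'ezout's inequality, the number of isolated solutions is at most the product of the degrees, $(2h-2)^h$ \citep[Section~12.3]{fulton}. Since $x$ determines $f'$, the claim follows.

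So $\Omega(|U||F|^{h-1})$ different labels are available to each $f\notin U$. All labels are integer vectors with $dh$ entries of size $O(b)$, so there are $O(p^h)$ possible labels. Put $\kappa=(|F|/p)^h\ge p^{-5h/r}$. By averaging, some label is available to a fraction $\Omega(\kappa|U|/|F|)$ of the geos outside $U$. Find it by enumeration, and attach all these geos to $U$ with this label.

While $|U|\le|F|/2$, each such round multiplies $|U|$ by at least $1+\Omega(\kappa)$. Afterwards, each round multiplies $|F\setminus U|$ by at most $1-\Omega(\kappa)$. The tree is complete after $O(\kappa^{-1}\log p)=p^{O(1/r)}$ rounds, and each round uses one label.
\end{proof}

\paragraph{Absorbing geos.}
The \emph{class} of a tree edge $(f,f')$ with label $z$ is the triple $(\sigma(f),\sigma(f'),z)$. There are $p^{O(1/r)}$ classes. For each class, put $\sigma_0=\sigma(f)$ and $\sigma_\Lambda=\sigma(f')$, and create new types
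\[
\sigma_l\quad(0<l<\Lambda),\qquad\sigma_{l,j}\quad(1\le l\le\Lambda,\ 1\le j<h).
\]
We call the $\sigma_{l,j}$ \emph{helper types}. Fix one free point $y_*$. For every tree edge $(f,f')$, with its points $y_j$, its label $z$ and the types of its class, add \emph{two identical copies} of each of the following geos:
\[
\begin{array}{l|llll}
\text{geo}&\text{type}&\text{point}&\text{body}&\text{offset}\\\hline
g_0&\sigma_0&x_f&w_f&0\\
g_l\ \ (1\le l\le\Lambda)&\sigma_l&x_{f'}&w_{f'}&0\\
g_{1,1}&\sigma_{1,1}&y_1&w(y_1)-z/2&-z/2\\
g_{1,j}\ \ (j\ge2)&\sigma_{1,j}&y_j&w(y_j)&0\\
g_{l,j}\ \ (l\ge2)&\sigma_{l,j}&y_*&0&-w(y_*)
\end{array}
\]
The offsets depend only on the types, and \eqref{eq:inv} holds. The geos $g_0$ and $g_\Lambda$ are identical to $f$ and $f'$. For $1\le l\le\Lambda$, the definitions give
\begin{equation}\label{eq:link}
w_{g_{l-1}}-w_{g_l}+2\sum_{j=1}^{h-1}w_{g_{l,j}}=0 .
\end{equation}
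We call this relation a \emph{link}. Counting both copies of each $g_{l,j}$, it involves $2h$ geos.

This completes the list of geos. Their number $n$ satisfies $|T|\le n=O(p)$, and the number $S$ of types is $p^{O(1/r)}$. Every absorbing geo has a free point. Hence, by Lemma~\ref{lem:T}(a), \emph{the point of a required geo is not the point of any other geo}.

\subsection{Tags}\label{sec:tags}

Let $\mathbf e_\sigma\in\Z^S$ be the unit vector of type $\sigma$. To each star, and to each of the $\Lambda$ links of each class, we associate a \emph{pattern}. These are, respectively,
\[
\sum_{i=1}^q\mathbf e_{m_i}-\mathbf e_{m_0}\qquad\text{and}\qquad\mathbf e_{\sigma_{l-1}}-\mathbf e_{\sigma_l}+2\sum_{j=1}^{h-1}\mathbf e_{\sigma_{l,j}} .
\]
Every pattern has $\ell_1$-norm $2h$.

\begin{lemma}\label{lem:short}
If $a\in\Z^S$ lies in the rational span of the patterns and $\|a\|_1\le2h+1$, then $a=0$ or $a=\pm P$ for a pattern $P$.
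\end{lemma}

\begin{proof}
Write $a=\sum_{P\in\mathcal P}\lambda_PP$ with all $\lambda_P\ne0$. A helper type occurs in only one pattern, so $\mathcal P$ contains at most $2h+1$ links. The pivot of a star in $\mathcal P$ occurs in no other star, so it lies in the support of $a$ or in a link of $\mathcal P$. A link contains at most one monomial type. Hence $\mathcal P$ contains at most $2(2h+1)$ stars, and $|\mathcal P|\le6h+3<\Lambda$.

Consider the incidence graph between $\mathcal P$ and the types occurring in it. A cycle through a link would pass through all $\Lambda$ links of its class. A cycle through stars alone would contain at least $\Lambda$ stars. So the graph is a forest.

Suppose that $|\mathcal P|\ge2$, and delete the types of degree one. The remaining forest has at least two vertices of degree at most one, and these must be patterns. Each such pattern $P$ shares at most one type with the rest of $\mathcal P$. A shared type is not a helper type, so its coefficient in $P$ is $\pm1$. At least one unshared type also has coefficient $\pm1$ in $P$, so $\lambda_P$ is a nonzero integer. The unshared types of $P$ thus contribute at least $2h-1$ to $\|a\|_1$. The two patterns together give $\|a\|_1\ge4h-2>2h+1$, a contradiction.

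Therefore $a=0$ or $a=\lambda_PP$. In the second case $\lambda_P$ is an integer, and the bound on the norm gives $\lambda_P=\pm1$.
\end{proof}

\begin{lemma}\label{lem:tags}
In polynomial time we can find a linear map $\psi\colon\Z^S\to\Z$ with $|\psi(\mathbf e_\sigma)|\le p^{O(1/r)}$ for all $\sigma$, and with the following property. If $\|a\|_1\le2h+1$, then $\psi(a)=0$ exactly when $a=0$ or $a=\pm P$ for a pattern $P$.
\end{lemma}

\begin{proof}
Call $\sigma_{l,1}$ the pivot of its link. For each type $\sigma$ that is not the pivot of a star or link, introduce a variable $\chi_\sigma$ and set $\psi(\mathbf e_\sigma)=2\chi_\sigma$. Solve the equations $\psi(P)=0$ first for the pivots of stars and then for the pivots of links. Each $\psi(\mathbf e_\sigma)$ becomes a linear form in the variables, with integer coefficients of total absolute value $O(1)$. Over the rationals, this parametrizes all linear maps that vanish on the patterns.

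Let $\|a\|_1\le2h+1$, with $a$ neither zero nor plus or minus a pattern. By Lemma~\ref{lem:short}, $\psi(a)$ is a nonzero linear form. There are at most $Q=(2S+1)^{2h+1}=p^{O(1/r)}$ such forms. Choose the variables one at a time from $\{0,\dots,Q\}$. Each form excludes at most one value of the last variable on which it depends, so we can make all the forms nonzero.
\end{proof}

\subsection{Completing the reduction}

\begin{proof}[Proof of Theorem~\ref{thm:gap} for $u\ge4$]
Give geo $g$ the integer vector
\[
v_g:=\big(\psi(\mathbf e_{\sigma(g)}),\,2w_g\big).
\]
The tags are nonzero by Lemma~\ref{lem:tags}. Lemma~\ref{lem:flat} turns these vectors into an instance with $M\le p^{h/d+O(1/r)}$. Recall that $p^{1-5/r}\le|T|\le n=O(p)$. For large $r$ we therefore have $M\le n^{h/d+\delta}$ and $|T|\ge n^{1-\delta}$. By Lemma~\ref{lem:stars}, it suffices to show that the deficiency is zero if the star system has a solution, and at least $|T|$ if it has none.

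\medskip\noindent\emph{Suppose that there is a solution.} For each of its stars and each $\tau\in T$, the $2h$ geos $(m,\tau)$ with $m$ in the star form a balanced set, by \eqref{eq:body} and Lemma~\ref{lem:tags}. These sets are disjoint and cover all required geos. Let $F'\subseteq F$ be the set of main geos left uncovered. The same number is left for each $\tau$, so $|F'|$ is even.

Pair up the elements of $F'$ and add the tree paths joining them modulo two. This gives a set $J$ of tree edges whose vertices of odd degree are exactly $F'$. For each edge $(f,f')\in J$, take the $\Lambda$ balanced sets given by the links \eqref{eq:link}. They can be taken disjoint, and they use all geos added for this edge except one copy of $f$ and one copy of $f'$.

The geos added for edges outside $J$ come in identical couples. Apart from those, the only remaining geos are, for each $f\in F$, the $\deg_J(f)$ leftover copies of $f$, and $f$ itself if $f\in F'$. Their number is even for each $f$. Two identical geos form a balanced set, so the deficiency is zero.

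\medskip\noindent\emph{Suppose that there is no solution.} Let $G$ be a balanced set that contains a required geo. Choose signs $s_g$ with $\sum_{g\in G}s_gv_g=0$, and put $a=\sum_{g\in G}s_g\mathbf e_{\sigma(g)}$. Then $\psi(a)=0$ and $\|a\|_1\le|G|\le2h+1$. By Lemma~\ref{lem:tags}, either $a=0$ or $a=\pm P$ for a pattern $P$.

If $a=0$, then $G$ has the same number $j\le h$ of plus and minus signs, and the offsets cancel. Applying $\varphi$ to $\sum_gs_g(w_g-o_{\sigma(g)})=0$ gives
\[
\prod_{s_g=1}\gamma(x_g)=\prod_{s_g=-1}\gamma(x_g).
\]
By Lemma~\ref{lem:sidon}, the two sides have the same points. This is impossible, because the point of the required geo belongs to no other geo.

So $a=\pm P$. The number $|G|-\|a\|_1$ is even and lies in $\{0,1\}$. Hence $|G|=2h$, and no cancellation occurs in $a$. In particular $P$ contains a required type, so $P$ is the pattern of a star. Thus $G$ has exactly one geo of each type $m_0,\dots,m_q$ of this star, and that geo is $(m_i,\tau_i)$ or a copy of it, for some $\tau_i\in T$. These types have offset zero. Apply $\varphi$ to the relation between the bodies and read the coordinate $c=0$. Since $q$ is odd, we get $\prod_{i=1}^qm_i(\tau_i)=m_0(\tau_0)$. By Lemma~\ref{lem:T}(b), all the $\tau_i$ are equal.

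We have shown that the required geos of $G$ are exactly the required monomials of one star, taken with one value of $\tau$. Required geos have no copies. So if disjoint balanced sets covered all required geos for some $\tau$, the corresponding stars would form a solution. Therefore at least one geo is left uncovered for every $\tau\in T$, and the deficiency is at least $|T|$.
\end{proof}

\end{document}
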